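\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\RPP}{\mathbb R_{++}}
\newcommand{\ball}{\mathbb B}
\newcommand{\sph}{\mathbb S}
\newcommand{\Sm}{\mathcal S}
\newcommand{\En}{\mathcal E}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\argmin}{\operatorname{argmin}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

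\title{\sffamily Compositions and Averages of Resolvents:\\
Norm Convergence Transfers for Two Operators\\
but Not for Three Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Call a mapping strongly convergent if its iterates converge in norm from
every starting point. For two maximal monotone operators, Wang and Bauschke
proved that the fixed point sets of
$\lambda_1J_{A_1}+\lambda_2J_{A_2}$ and
$J_{A_1/\lambda_2}J_{A_2/\lambda_1}$ are translates of each other.
We show that one of these mappings is strongly convergent if and only if the
other is. We then construct examples showing that neither the scaling nor
the number of operators can be changed.

In a separable infinite-dimensional Hilbert space, the pairs of step sizes
for which a composition of two proximal mappings is strongly convergent can
form any $F_{\sigma\delta}$ subset of the open quadrant, and no other set.
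For $m\geq3$ closed convex sets, the positive weights for which the average
of the projections is strongly convergent can likewise form exactly the
$F_{\sigma\delta}$ sets, and the strongly convergent cyclic orders can be
prescribed independently. If all fixed point sets are singletons, the exact
class is $G_\delta$. For sets with a common point, in contrast, all weights
and all orders behave alike.
\end{abstract}

\section{Introduction}

In what follows, $\HH$ denotes a real Hilbert space, $m\geq2$, and
$A_1,\dots,A_m$ are maximal monotone operators on $\HH$ with resolvents
$J_{A_i}=(\Id+A_i)^{-1}$. Put $\RPP:=(0,+\infty)$ and
$\Delta_m:=\{\lambda\in\RPP^m\mid\sum_i\lambda_i=1\}$. To weights
$\lambda\in\Delta_m$ and step sizes $\gamma\in\RPP^m$ we attach the
\emph{average} and the \emph{composition}
\[
T_\lambda:=\lambda_1J_{A_1}+\cdots+\lambda_mJ_{A_m},
\qquad
U_\gamma:=J_{\gamma_1A_1}\cdots J_{\gamma_mA_m}.
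\]
A mapping $Q\colon\HH\to\HH$ is \emph{strongly convergent} if $(Q^nx)_n$
converges in norm for every $x\in\HH$.

Let $m=2$ and $\gamma=(1/\lambda_2,1/\lambda_1)$. In response to a question
of Byrne, Wang and Bauschke \cite{WB} showed that $\Fix T_\lambda$ is a
translate of $\Fix U_\gamma$. Either iteration can therefore be used to find
a fixed point of $T_\lambda$, and the convergence obtained in
\cite[Section~5]{WB} is weak.

\emph{We determine how far this correspondence extends from fixed points to
norm convergence. It extends to every pair of maximal monotone operators.
For any other scaling, and for three or more projections, strong convergence
of the average and strong convergence of the composition are independent.}
More precisely, we prove the following.

\begin{enumerate}
\item The mapping $\lambda_1J_{A_1}+\lambda_2J_{A_2}$ is strongly convergent
if and only if $J_{A_1/\lambda_2}J_{A_2/\lambda_1}$ is
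(Theorem~\ref{t:transfer}). No common zero is required.
\item Let $\HH$ be separable and infinite-dimensional. The sets of the form
$\{\gamma\in\RPP^2\mid U_\gamma\text{ is strongly convergent}\}$ are exactly
the $F_{\sigma\delta}$ subsets of $\RPP^2$, and each arises from two convex
functions (Theorem~\ref{t:two}). In particular, (i) fails for every other
scaling.
\item In the same space, let $m\geq3$. Take any $F_{\sigma\delta}$ subset of
$\Delta_m$ and any collection of cyclic orders. Then there are one bounded
closed convex set and $m-1$ closed affine subspaces whose averaged and cyclic
projections are strongly convergent for precisely these weights and orders
(Theorem~\ref{t:three}). No other set of weights can occur.
\end{enumerate}
All mappings in these examples have fixed points, so all their orbits
converge weakly. When the prescribed set is a $G_\delta$, every fixed point
set can be made a singleton. The failure in (ii) and (iii) thus persists
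when the fixed point sets are translates of one another.

Hundal \cite{Hundal} showed that alternating projections need not converge
in norm; see also \cite{MR} and, for recent examples concerning Ces\`aro
means, \cite{BT}. Bauschke, Matou\v{s}kov\'a and Reich \cite{BMR} turned
Hundal's example into one for averaged projections. For two subspaces of a
Euclidean space, the two methods are compared in detail in \cite{RZ}.
Fixed points for three or more operators are studied in \cite{BCC,BWW}.
To our knowledge, (i) is new even for two projections, and so is the
independence in (iii) for a single weight and a single order. The closest
precedent for (ii) and (iii) is due to Komisarski and Paszkiewicz \cite{KP},
who described the sets of relaxation parameters for which a composition of
relaxed projections \emph{has} a fixed point. The class $F_{\sigma\delta}$
is familiar from the Hahn--Sierpi\'nski theorem on convergence sets of
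sequences of continuous functions \cite{Sier}.

We borrow the idea of transferring convergence by restarting one evolution
far along an orbit of another. It goes back to Passty \cite{Passty} and was
used by G\"uler \cite{Guler}; see \cite[Section~8]{PS}. Their comparisons
rest on summability conditions on the step sizes, whereas our step sizes are
constant. The estimate we use instead is modelled on the classical Cauchy
estimate for Yosida approximations \cite{Brezis}. Hundal's example enters
only through the statement of Fact~\ref{f:hundal}.

Section~\ref{s:aux} lists the tools. In Section~\ref{s:orbits} we compare
orbits and prove (i). Section~\ref{s:prox} reduces strong convergence for
proximal mappings to a property of one convex function, which needs to be
known only up to constant factors. The examples are built in
Section~\ref{s:examples}.

For convex analysis we follow \cite{BC}. The proper lower semicontinuous
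convex functions on $\HH$ form the set $\Gamma(\HH)$. For
$f\in\Gamma(\HH)$ we write $\prox_f:=J_{\partial f}$ and
$ef:=\inf_w\big(f(w)+\tfrac12\|\cdot-w\|^2\big)$. The symbols $\iota_C$,
$d_C$ and $P_C$ stand for the indicator function, the distance function and
the projection of a set $C$, and $u_+:=\max\{u,0\}$. For nonnegative
functions, $g\asymp\tilde g$ means that $c^{-1}g\leq\tilde g\leq cg$
everywhere, for some $c\geq1$. An $F_{\sigma\delta}$ set is a countable
intersection of countable unions of closed sets. A $G_\delta$ set is a
countable intersection of open sets.

\section{Auxiliary results and facts}\label{s:aux}

If $M\colon\HH\to\HH$ is monotone and Lipschitz, then $\dot x=-Mx$ has a
unique solution on $[0,+\infty)$ for each initial point, and the distance
between two solutions is nonincreasing.

\begin{definition}
Let $\Sm(\HH)$ be the set of convex functions $g\colon\HH\to[0,+\infty)$
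that have a Lipschitz gradient and satisfy $g(0)=0$. A \emph{trajectory} of
$g$ is a solution of $\dot x=-\nabla g(x)$. The \emph{flow} of $g$ is
\emph{strongly convergent} if every trajectory converges in norm.
\end{definition}

We shall often use the following consequence of the Cauchy criterion. A
curve $x$ converges in norm provided that, for every $\varepsilon>0$, there
are $t_0\geq0$ and a norm convergent curve $y$ with
$\limsup_{t\to\infty}\|x(t_0+t)-y(t)\|\leq\varepsilon$. The same holds for
sequences.

\begin{fact}[see \cite{BB,BC,BR}]\label{f:basic}
Let $Q$ be $T_\lambda$ or $U_\gamma$.
\begin{enumerate}
\item $Q$ is nonexpansive. If $\Fix Q\neq\varnothing$, then every orbit of
$Q$ converges weakly to a fixed point.
\item If $\bigcap_iA_i^{-1}(0)\neq\varnothing$, then
$\Fix Q=\bigcap_iA_i^{-1}(0)$.
\item For each $x\in\HH$, the maps $\lambda\mapsto T_\lambda x$ and
$\gamma\mapsto U_\gamma x$ are continuous.
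\end{enumerate}
\end{fact}

\begin{fact}[Wang and Bauschke {\cite[Section~3]{WB}}]\label{f:WB}
Let $m=2$, $\lambda\in\Delta_2$ and $\gamma=(1/\lambda_2,1/\lambda_1)$.
Then $\Fix T_\lambda\neq\varnothing$ if and only if
$\Fix U_\gamma\neq\varnothing$. In that case every $z\in\Fix T_\lambda$
satisfies
\[
J_{A_1}z=J_{A_1/\lambda_2}J_{A_2}z,\qquad
J_{A_2}z=J_{A_2/\lambda_1}J_{A_1}z,
\]
the vector $u^*:=J_{A_2}z-J_{A_1}z$ does not depend on $z$, and
$\Fix T_\lambda=\Fix U_\gamma+\lambda_2u^*$.
\end{fact}

\begin{fact}[Moreau; see {\cite[Chapter~12]{BC}}]\label{f:moreau}
Let $h\in\Gamma(\HH)$ satisfy $h\geq0=h(0)$. Then $eh\in\Sm(\HH)$,
$\nabla eh=\Id-\prox_h$, and $(eh)^{-1}(0)=\argmin h$.
\end{fact}

\begin{fact}[Hundal \cite{Hundal}; see also \cite{BMR,MR}]\label{f:hundal}
In $X:=\ell^2$ there are a closed linear hyperplane $V$ and a closed convex
cone $K$ such that $V\cap K=\{0\}$ and $P_KP_V$ is not strongly convergent.
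\end{fact}

The next two lemmas are elementary. Item (iii) of the first is a special
case of a result in \cite{Brezis}.

\begin{lemma}\label{l:smooth}
Let $g\in\Sm(\HH)$ have an $L$-Lipschitz gradient, where $L>0$.
\begin{enumerate}
\item Along a trajectory $x$, the norm $\|x(t)\|$ is nonincreasing and
$\int_0^\infty g(x(t))\,dt<+\infty$.
\item $g(w)\leq2g(w')+L\|w-w'\|^2$ for all $w,w'\in\HH$.
\item If $g$ vanishes near $0$, then its flow is strongly convergent.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). Convexity gives
$-\frac12\frac{d}{dt}\|x\|^2=\scal{\nabla g(x)}{x}\geq g(x)$.

(ii). We have
$g(w)\leq g(w')+\scal{\nabla g(w')}{w-w'}+\frac L2\|w-w'\|^2$. The choice
$w=w'-\nabla g(w')/L$ shows that $\|\nabla g(w')\|^2\leq2Lg(w')$. For
general $w$, the inner product is therefore at most
$g(w')+\frac L2\|w-w'\|^2$.

(iii). If $g(w)=0$ whenever $\|w\|\leq\varepsilon$, then
$\scal{\nabla g(x)}{w-x}\leq0$ for these $w$. Hence
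$\varepsilon\|\dot x\|\leq-\frac12\frac{d}{dt}\|x\|^2$, and each trajectory
has finite length.
\end{proof}

\begin{lemma}\label{l:borel}
Let $\HH$ be separable and let $(Q_\alpha)$ be a family of nonexpansive
self-maps of $\HH$, indexed by a metric space, such that
$\alpha\mapsto Q_\alpha x$ is continuous for each $x$. Then
$\Sigma:=\{\alpha\mid Q_\alpha\text{ is strongly convergent}\}$ is an
$F_{\sigma\delta}$ set. If each $Q_\alpha$ has exactly one fixed point, then
$\Sigma$ is a $G_\delta$ set.
\end{lemma}

\begin{proof}
By induction, $\alpha\mapsto Q_\alpha^nx$ is continuous. Let $(x_j)$ be
dense in $\HH$. The points with a norm convergent orbit under a nonexpansive
map form a closed set, so
\[
\Sigma=\bigcap_{j,k}\ \bigcup_N\ \bigcap_{n\geq N}
\big\{\alpha\mid\|Q_\alpha^nx_j-Q_\alpha^Nx_j\|\leq1/k\big\}.
\]
If $Q_\alpha$ has exactly one fixed point, then it is strongly convergent if
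and only if the nonincreasing sequence $\|Q_\alpha^nx-Q_\alpha^ny\|$ tends
to $0$ for all $x,y$. In the second case we thus have
$\Sigma=\bigcap_{i,j,k}\bigcup_n
\{\alpha\mid\|Q_\alpha^nx_i-Q_\alpha^nx_j\|<1/k\}$.
\end{proof}

\section{Orbits of averages and compositions}\label{s:orbits}

\subsection{The case when $0$ is a common zero}

In this subsection we assume that $0\in A_i0$ for every $i$, and we fix
$\lambda\in\Delta_m$ and $\eta>0$. We consider three kinds of curves
$x\colon[0,+\infty)\to\HH$, which we call \emph{tracks}. Each comes with
auxiliary functions $p_i$ and $a_i$.

\begin{itemize}
\item[(F)] The curve solves $\dot x=T_\lambda x-x$. We set $p_i:=J_{A_i}x$
and $a_i:=x-p_i$.
\item[(T)] The curve is affine on each $[n,n+1]$, and
$x(n+1)=T_\lambda x(n)$. On $[n,n+1)$ we set $p_i:=J_{A_i}x(n)$ and
$a_i:=x(n)-p_i$.
\item[(U)] The curve is affine on each $[n\eta,(n+1)\eta]$, and
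$x((n+1)\eta)=U_{\eta\lambda}x(n\eta)$. On $[n\eta,(n+1)\eta)$ we set
\[
p_{m+1}:=x(n\eta),\qquad p_i:=J_{\eta\lambda_iA_i}p_{i+1},\qquad
a_i:=\frac{p_{i+1}-p_i}{\eta\lambda_i}.
\]
\end{itemize}
A track is determined by its kind and its initial point. In all three cases,
\begin{equation}\label{e:track}
a_i\in A_ip_i\quad(1\leq i\leq m),\qquad
\dot x=-\sum_i\lambda_ia_i\quad\text{almost everywhere.}
\end{equation}
Define
\[
\En(x):=\int_0^\infty\sum_i\lambda_i\big(\|a_i\|^2+\|x-p_i\|^2\big)\,dt,
\qquad
\chi_x:=\sum_i\lambda_i\scal{a_i}{x-p_i}.
\]

\begin{lemma}\label{l:energy}
There is a constant $c$, depending only on $\lambda$ and $\eta$, such that
every track satisfies $\En(x)\leq c\|x(0)\|^2$. Moreover, $\chi_x$ is
integrable and $\int_0^\infty\chi_x\geq0$.
\end{lemma}

\begin{proof}
Since $0\in A_i0$, we have $\scal{a_i}{p_i}\geq0$. By \eqref{e:track},
$\chi_x\leq-\frac12\frac{d}{dt}\|x\|^2$, whence
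\begin{equation}\label{e:chi}
\int_0^t\chi_x\leq\tfrac12\|x(0)\|^2\qquad(t\geq0).
\end{equation}
For kind (F) we have $x-p_i=a_i$ and $\chi_x=\sum_i\lambda_i\|a_i\|^2$.

For kind (T) we have $x-p_i=a_i-(t-n)\sum_j\lambda_ja_j$ on $[n,n+1)$, so
\[
\int_n^{n+1}\chi_x
=\sum_i\lambda_i\|a_i\|^2-\tfrac12\Big\|\sum_i\lambda_ia_i\Big\|^2
\geq\tfrac12\sum_i\lambda_i\|a_i\|^2.
\]

For kind (U), the curve runs from $p_{m+1}$ to $p_1$ during one step. Hence
$\|x-p_i\|\leq\sum_j\|p_{j+1}-p_j\|\leq\eta\sum_j\|a_j\|$, and
\begin{align*}
\int_{n\eta}^{(n+1)\eta}\chi_x
&=\tfrac12\big(\|p_{m+1}\|^2-\|p_1\|^2\big)-\sum_i\scal{p_{i+1}-p_i}{p_i}\\
&=\tfrac12\sum_i\|p_{i+1}-p_i\|^2
=\tfrac{\eta^2}{2}\sum_i\lambda_i^2\|a_i\|^2.
\end{align*}

In each case, \eqref{e:chi} bounds $\int_0^\infty\sum_i\|a_i\|^2$ by a
constant multiple of $\|x(0)\|^2$, and
$\|x-p_i\|\leq(2+\eta)\sum_j\|a_j\|$. This proves the bound on $\En(x)$,
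which implies that $\chi_x$ is integrable. The formulas above show that its
integral is nonnegative.
\end{proof}

\begin{proposition}\label{p:shadow}
Let $x$ be a track and let $\varepsilon>0$. Then there is a track $y$ of any
prescribed kind with
$\limsup_{t\to\infty}\|x(t)-y(t)\|\leq\varepsilon$. Consequently, the
following are equivalent.
\begin{enumerate}
\item Every solution of $\dot x=T_\lambda x-x$ converges in norm.
\item $T_\lambda$ is strongly convergent.
\item $U_{\eta\lambda}$ is strongly convergent.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x$ and $y$ be tracks with auxiliary functions $(p_i,a_i)$ and
$(q_i,b_i)$, and suppose that $x(0)=y(0)$. Since
$\scal{a_i-b_i}{p_i-q_i}\geq0$, almost everywhere we have
\begin{align*}
\frac12\frac{d}{dt}\|x-y\|^2
&=-\sum_i\lambda_i\scal{a_i-b_i}{x-y}\\
&\leq-\sum_i\lambda_i\scal{a_i-b_i}{(x-p_i)-(y-q_i)}\\
&=-\chi_x-\chi_y
+\sum_i\lambda_i\big(\scal{a_i}{y-q_i}+\scal{b_i}{x-p_i}\big).
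\end{align*}
Integrating, and using Lemma~\ref{l:energy} and the Cauchy--Schwarz
inequality, we get
\begin{equation}\label{e:compare}
\limsup_{t\to\infty}\|x(t)-y(t)\|^2\leq2\sqrt{\En(x)\En(y)}.
\end{equation}

Let $t_0$ be a positive integer, or a positive integer multiple of $\eta$ if
$x$ is of kind (U). Then $x(t_0+\cdot)$ is again a track, and
$\|x(t_0)\|\leq\|x(0)\|$. Let $y$ be the track of the prescribed kind that
starts at $x(t_0)$. By \eqref{e:compare},
\[
\limsup_{t\to\infty}\|x(t_0+t)-y(t)\|^2
\leq2\|x(0)\|\sqrt{c\,\En\big(x(t_0+\cdot)\big)}.
\]
Here $\En(x(t_0+\cdot))$ is the tail of a convergent integral, so the
right-hand side is at most $\varepsilon^2$ for large $t_0$. Finally,
$\dot x$ is square integrable, and hence $x(t_0+t)-x(t)\to0$ as
$t\to\infty$. The equivalences follow from the Cauchy criterion.
\end{proof}

\subsection{Recentering at a fixed point}

We now drop the assumption of a common zero. Let $Q$ be $T_\lambda$ or
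$U_\gamma$, and let $\bar z\in\Fix Q$. The \emph{anchors} of $Q$ at $\bar z$
are the pairs $(\bar p_i,\bar a_i)$, $1\leq i\leq m$, given by
\begin{align*}
&\bar p_i:=J_{A_i}\bar z,\quad \bar a_i:=\bar z-\bar p_i
&&\text{if }Q=T_\lambda;\\
&\bar p_{m+1}:=\bar z,\quad\bar p_i:=J_{\gamma_iA_i}\bar p_{i+1},\quad
\bar a_i:=(\bar p_{i+1}-\bar p_i)/\gamma_i
&&\text{if }Q=U_\gamma.
\end{align*}
In both cases $\bar a_i\in A_i\bar p_i$. Thus the maximal monotone operators
\[
B_i:=A_i(\bar p_i+\cdot)-\bar a_i
\]
have $0$ as a common zero.

\begin{lemma}\label{l:center}
Let $Q^B$ be the mapping obtained from $Q$ by replacing each $A_i$ with
$B_i$. Then $Q^Bw=Q(\bar z+w)-\bar z$ for every $w\in\HH$.
\end{lemma}

\begin{proof}
For $\mu>0$, the definition of the resolvent gives
\[
\bar p_i+J_{\mu B_i}w=J_{\mu A_i}(\bar p_i+\mu\bar a_i+w).
\]
For $T_\lambda$, take $\mu=1$ and use $\bar p_i+\bar a_i=\bar z$ and
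$\sum_i\lambda_i\bar p_i=\bar z$. For $U_\gamma$, take $\mu=\gamma_i$ and
use $\bar p_i+\gamma_i\bar a_i=\bar p_{i+1}$ and
$\bar p_1=\bar p_{m+1}=\bar z$.
\end{proof}

\subsection{Relationship between orbits for two operators}

An average and a composition usually have different anchors. With two
operators and the scaling of Fact~\ref{f:WB}, the anchors agree.

\begin{theorem}\label{t:transfer}
Let $A_1,A_2$ be maximal monotone, let $\lambda\in\Delta_2$, and set
\[
T:=\lambda_1J_{A_1}+\lambda_2J_{A_2},\qquad
U:=J_{A_1/\lambda_2}J_{A_2/\lambda_1},\qquad
\eta:=\frac1{\lambda_1\lambda_2}.
\]
\begin{enumerate}
\item Suppose that $\Fix T\neq\varnothing$. With $u^*$ as in
Fact~\ref{f:WB}, put
\[
\delta(z,x):=\limsup_{k\to\infty}
\big\|T^{\lfloor\eta k\rfloor}z-(U^kx+\lambda_2u^*)\big\|.
\]
Then $\inf_x\delta(z,x)=0$ for every $z$, and $\inf_z\delta(z,x)=0$ for
every $x$.
\item $T$ is strongly convergent if and only if $U$ is.
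\end{enumerate}
\end{theorem}

\begin{proof}
(i). Let $(\bar p_i,\bar a_i)$ be the anchors of $T$ at some
$\bar z\in\Fix T$. Then $u^*=\bar p_2-\bar p_1$ and
$\bar z=\lambda_1\bar p_1+\lambda_2\bar p_2=\bar p_1+\lambda_2u^*$, so
\[
\bar a_1=\lambda_2(\bar p_2-\bar p_1),\qquad
\bar a_2=\lambda_1(\bar p_1-\bar p_2).
\]
By Fact~\ref{f:WB}, $\bar p_1\in\Fix U$, and the same two pairs are the
anchors of $U$ at $\bar p_1$. Lemma~\ref{l:center} therefore gives
\[
T^nz-(U^kx+\lambda_2u^*)=(T^B)^n(z-\bar z)-(U^B)^k(x-\bar p_1)
\]
with one pair $B_1,B_2$. Since $(1/\lambda_2,1/\lambda_1)=\eta\lambda$, the
two terms on the right are the values of a track of kind (T) at time $n$ and
of a track of kind (U) at time $\eta k$. Tracks have square integrable
derivatives, so replacing the time $\eta k$ by $\lfloor\eta k\rfloor$
changes a track by $o(1)$. Now apply Proposition~\ref{p:shadow} to
$B_1,B_2$.

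(ii). If $\Fix T=\varnothing$, then $\Fix U=\varnothing$ and neither mapping
is strongly convergent. Otherwise $T$ and $U$ are conjugate by translations
to $T^B$ and $U^B$, and Proposition~\ref{p:shadow} applies.
\end{proof}

\section{Strong convergence for proximal mappings}\label{s:prox}

In this section $A_i=\partial f_i$, where $f_i\in\Gamma(\HH)$. By a
\emph{scheme} for $f_1,\dots,f_m$ we mean either an average
$\sum_i\lambda_i\prox_{f_i}$ with $\lambda\in\Delta_m$, or a composition of
$\prox_{\gamma_1f_1},\dots,\prox_{\gamma_mf_m}$ in any order, with
$\gamma\in\RPP^m$ and each factor used once. Anchors for other orders are
defined by relabelling.

\begin{lemma}\label{l:comparable}
Let $g,\tilde g\in\Sm(\HH)$ satisfy $g\asymp\tilde g$. Then the flow of $g$
is strongly convergent if and only if the flow of $\tilde g$ is.
\end{lemma}

\begin{proof}
Suppose that the flow of $\tilde g$ is strongly convergent. Multiplying
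$\tilde g$ by a positive constant only rescales time, so we may assume that
$g\leq\tilde g\leq cg$. If $x$ and $y$ are trajectories of $g$ and
$\tilde g$, then
\begin{align*}
\frac12\frac{d}{dt}\|x-y\|^2
&=\scal{\nabla g(x)}{y-x}+\scal{\nabla\tilde g(y)}{x-y}\\
&\leq g(y)-g(x)+\tilde g(x)-\tilde g(y)\leq(c-1)g(x).
\end{align*}
Apply this to $x(t_0+\cdot)$ and to the trajectory $y$ with $y(0)=x(t_0)$.
We obtain
\[
\sup_{t\geq0}\|x(t_0+t)-y(t)\|^2\leq2(c-1)\int_{t_0}^\infty g(x(t))\,dt.
\]
By Lemma~\ref{l:smooth}(i), this tends to $0$ as $t_0\to\infty$. Hence $x$
converges. The converse follows by symmetry.
\end{proof}

\begin{theorem}\label{t:criterion}
Let $Q$ be a scheme with anchors $(\bar p_i,\bar a_i)$ at
$\bar z\in\Fix Q$. Set
\[
h_i(w):=f_i(\bar p_i+w)-f_i(\bar p_i)-\scal{\bar a_i}{w},
\qquad\Phi:=\sum_ieh_i.
\]
Let $\Psi\in\Sm(\HH)$ satisfy $\Psi\asymp\Phi$. Then
$\Fix Q=\bar z+\Psi^{-1}(0)$, and $Q$ is strongly convergent if and only if
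the flow of $\Psi$ is.
\end{theorem}

\begin{proof}
We have $h_i\geq0=h_i(0)$ and $B_i=\partial h_i$. By
Facts~\ref{f:basic}(ii) and~\ref{f:moreau},
$\Fix Q^B=\bigcap_i\argmin h_i=\Phi^{-1}(0)=\Psi^{-1}(0)$.

If $Q$ is a composition, write $\gamma=\eta\lambda$ with
$\lambda\in\Delta_m$. In either case,
$\Id-\sum_i\lambda_iJ_{B_i}$ is the gradient of $\sum_i\lambda_ieh_i$. By
Proposition~\ref{p:shadow}, $Q^B$ is strongly convergent if and only if the
flow of this function is. Since $\sum_i\lambda_ieh_i\asymp\Psi$,
Lemmas~\ref{l:comparable} and~\ref{l:center} finish the proof.
\end{proof}

\begin{corollary}\label{c:rigid}
In each of the following cases, either all schemes are strongly convergent
or none is.
\begin{enumerate}
\item The functions $f_1,\dots,f_m$ have a common minimizer. This covers
projections onto closed convex sets with a common point.
\item $m=2$ and $f_i=\iota_{C_i}$ for nonempty closed convex sets $C_1,C_2$,
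which may be disjoint.
\end{enumerate}
\end{corollary}

\begin{proof}
(i). At a common minimizer $\bar z$, all anchors of all schemes equal
$(\bar z,0)$. Hence $\Phi$ does not depend on the scheme.

(ii). Projections do not depend on step sizes. By
Theorem~\ref{t:transfer}(ii), each average behaves like $P_{C_1}P_{C_2}$
and, by symmetry, like $P_{C_2}P_{C_1}$.
\end{proof}

\section{Examples and exact classifications}\label{s:examples}

Let $\ball$ and $\sph$ be the closed unit ball and the unit sphere of
$\RR^d$. We shall thicken $\ball$ to an infinite-dimensional convex set
$C$ in such a way that strong convergence can be switched on or off at each
point of $\sph$. The remaining functions are then chosen so that different
schemes are anchored at different points of $\sph$.

\subsection{A family of convex functions}

Let $X,V,K$ be as in Fact~\ref{f:hundal}. Let $Y$ be the Hilbert direct sum
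of countably many copies of $X$, and let $D$ be the closed unit ball of $Y$.

\begin{proposition}\label{p:family}
Let $W\subseteq\sph$ be an $F_{\sigma\delta}$ set. There is a family
$(G_r)_{r\in\sph}$ in $\Sm(Y)$ with the following properties.
\begin{enumerate}
\item For $y\in D$ and $r,r'\in\sph$, we have $G_r(y)\leq\frac18$ and
$G_{r'}(y)\leq2G_r(y)+\frac14\|r-r'\|^2$.
\item The flow of $G_r+d_D^2$ is strongly convergent if and only if
$r\in W$.
\end{enumerate}
If $W$ is a $G_\delta$ set, we can also arrange that $G_r^{-1}(0)=\{0\}$ for
every $r$.
\end{proposition}

\begin{proof}
\emph{Step 1: truncating Hundal's example.}
On $X$, put $g:=\frac12(d_V^2+d_K^2)$ and $\omega:=\sqrt g$. The function
$\omega$ is convex and $1$-Lipschitz, and it vanishes only at $0$. The
gradient $\nabla g=2\Id-P_V-P_K$ is $2$-Lipschitz and positively
homogeneous, and $\|\nabla g\|\leq2\omega$. By Fact~\ref{f:hundal} and
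Theorem~\ref{t:criterion}, $g$ has a trajectory $\xi$ that does not converge
in norm. By homogeneity we may assume that $\|\xi(0)\|\leq1$. Since $0$ is
stationary, $\xi(t)\neq0$ for every $t$.

For an integer $k\geq1$, let $g_k:=(\omega-1/k)_+^2$. This function is
convex, $0\leq g_k\leq\|\cdot\|^2$, and
\[
\nabla g_k=\theta_k(\omega)\nabla g,\qquad\text{where }
\theta_k(u):=1-\frac1{\max\{ku,1\}}.
\]
For $0\leq u\leq u'$ we have
$0\leq u\big(\theta_k(u')-\theta_k(u)\big)\leq u'-u$. Hence, if
$u=\omega(x)\leq\omega(x')=u'$, then
\[
\|\nabla g_k(x')-\nabla g_k(x)\|
\leq\|\nabla g(x')-\nabla g(x)\|+2u\big(\theta_k(u')-\theta_k(u)\big)
\leq4\|x'-x\|.
\]

\emph{Step 2: coding $W$.}
Write $W=\bigcap_{j\geq1}W_j$ with $W_j=\bigcup_{k\geq1}Z_{jk}$, where the
sets $Z_{jk}$ are closed and increase with $k$. For a closed set
$Z\subseteq\sph$ put $\delta_Z:=\min\{1,d_Z\}$, with
$\delta_\varnothing:=1$. Define
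\begin{equation}\label{e:phi1}
\varphi_{j,r}:=\sum_{k\geq1}2^{-k}\delta_{Z_{jk}}(r)^2g_k.
\end{equation}
Then $\varphi_{j,r}\in\Sm(X)$, with a $4$-Lipschitz gradient. Since
$\delta_Z(r')^2\leq2\delta_Z(r)^2+2\|r-r'\|^2$, we have
\begin{equation}\label{e:phibound}
\varphi_{j,r}(x)\leq\|x\|^2,\qquad
\varphi_{j,r'}(x)\leq2\varphi_{j,r}(x)+2\|r-r'\|^2\|x\|^2.
\end{equation}

\noindent\textsl{Claim: If $r\in W_j$, the flow of $\varphi_{j,r}$ is
strongly convergent. If $r\notin W_j$, some trajectory in the unit ball of
$X$ does not converge in norm.}

If $r\in Z_{jk}$, then the terms of \eqref{e:phi1} with index at least $k$
are zero. Thus $\varphi_{j,r}$ vanishes on the ball of radius $1/k$, and
Lemma~\ref{l:smooth}(iii) applies. If $r\notin W_j$, then
$\nabla\varphi_{j,r}=\theta(\omega)\nabla g$, where
$\theta:=\sum_k2^{-k}\delta_{Z_{jk}}(r)^2\theta_k$ is continuous and
$0<\theta\leq1$ on $\RPP$. Therefore
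\[
\tau(t):=\int_0^t\frac{dt'}{\theta(\omega(\xi(t')))}
\]
is an increasing $C^1$ bijection of $[0,+\infty)$, and $\xi\circ\tau^{-1}$
is a nonconvergent trajectory of $\varphi_{j,r}$. This proves the claim.

If $W$ is a $G_\delta$ set, we take the sets $W_j$ open and use, instead of
\eqref{e:phi1},
\begin{equation}\label{e:phi2}
\varphi_{j,r}:=\tfrac12\big(g+\delta_{\sph\setminus W_j}(r)^2\|\cdot\|^2\big).
\end{equation}
This function is strongly convex if $r\in W_j$, and it equals $g/2$
otherwise. So the Lipschitz bound, \eqref{e:phibound} and the claim remain
valid, and $\varphi_{j,r}$ now vanishes only at $0$.

\emph{Step 3: the direct sum.}
For $y=(y_j)\in Y$, let $G_r(y):=\frac18\sum_j\varphi_{j,r}(y_j)$. The
uniform Lipschitz bound gives $G_r\in\Sm(Y)$, and \eqref{e:phibound}
gives~(i). With the choice \eqref{e:phi2}, $G_r$ vanishes only at $0$.

The flow of $G_r$ acts on each coordinate separately, and
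$\|y_j(t)\|\leq\|y_j(0)\|$. If $r\in W$, then each coordinate converges, and
so does $y(t)$ by dominated convergence. If $r\notin W$, then the claim
yields a nonconvergent trajectory in $D$ that is supported on one
coordinate.

By Lemma~\ref{l:smooth}(i), trajectories of $G_r$ or of $G_r+d_D^2$ that
start in $D$ stay in $D$, where the two gradients agree. This proves (ii)
for $r\notin W$. Let $r\in W$ and let $y$ be any trajectory of $G_r+d_D^2$.
By Lemma~\ref{l:smooth}(i), $d_D(y(t))\to0$. The trajectory that starts at
$P_Dy(t_0)$ converges, and it stays within $d_D(y(t_0))$ of $y(t_0+\cdot)$.
Hence $y$ converges.
\end{proof}

\subsection{A convex set with prescribed behaviour along a sphere}

Given $W$ and $(G_r)$ as in Proposition~\ref{p:family}, define
\begin{equation}\label{e:C}
C:=\big\{(s,y)\in\RR^d\times D\ \big|\
\scal{r}{s}+G_r(y)\leq1\text{ for every }r\in\sph\big\}.
\end{equation}
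When $W$ is a $G_\delta$ set, we use the family with $G_r^{-1}(0)=\{0\}$.
The set $C$ is closed and convex, and
$\ball\times\{0\}\subseteq C\subseteq\ball\times D$. In particular,
\begin{equation}\label{e:PC}
P_C(s,0)=(P_\ball s,0)\qquad(s\in\RR^d).
\end{equation}

\begin{lemma}\label{l:body}
Let $r\in\sph$ and $\kappa>0$. On $\RR^d\times Y$, set
\[
h(v,y):=\iota_C(r+v,y)-\kappa\scal{r}{v},\qquad
\Psi_r(v,y):=\|v\|^2+G_r(y)+d_D^2(y).
\]
Then $eh\asymp\Psi_r$.
\end{lemma}

\begin{proof}
Suppose that $(r+v,y)\in C$. Then $y\in D$, and $\|r+v\|\leq1$ gives
$\|v\|^2\leq-2\scal{r}{v}$. The constraint with index $r$ in \eqref{e:C}
gives $G_r(y)\leq-\scal{r}{v}$. Thus $\Psi_r\leq(3/\kappa)h$ everywhere. By
Lemma~\ref{l:smooth}(ii), there is $L>0$ such that
\[
\Psi_r(w)\leq(6/\kappa)h(w')+L\|w-w'\|^2\qquad\text{for all }w,w'.
\]
Taking the infimum over $w'$ yields $\Psi_r\leq\max\{6/\kappa,2L\}\,eh$.

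For the other inequality, fix $(v,y)$ and put $y':=P_Dy$ and
$u:=2G_r(y')\in[0,\frac14]$. For every $r'\in\sph$,
Proposition~\ref{p:family}(i) gives
\[
\scal{r'}{(1-u)r}+G_{r'}(y')
\leq(1-u)\big(1-\tfrac12\|r-r'\|^2\big)+u+\tfrac14\|r-r'\|^2\leq1.
\]
Hence $((1-u)r,y')\in C$ and $h(-ur,y')=\kappa u$. It follows that
\[
eh(v,y)\leq\kappa u+\tfrac12\|v+ur\|^2+\tfrac12d_D^2(y)
\leq(\kappa+1)u+\|v\|^2+d_D^2(y).
\]
Since $y'$ lies on the segment $[0,y]$, convexity gives $u\leq2G_r(y)$.
Therefore $eh\leq2(\kappa+1)\Psi_r$.
\end{proof}

\begin{proposition}\label{p:lift}
Let $b\in\RR^d$ and $f_1(s,y):=\iota_C(s,y)-\scal{b}{s}$. Let
$f_2,\dots,f_m\in\Gamma(\RR^d\times Y)$ depend only on $s$. Suppose that a
scheme $Q$ for these functions has a fixed point at which
\[
\bar p_1=(r,0),\qquad\bar a_1=(\kappa r-b,0),
\qquad\text{with }r\in\sph\text{ and }\kappa>0.
\]
Then $Q$ is strongly convergent if and only if $r\in W$. If $W$ is a
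$G_\delta$ set, then $\Fix Q$ is a singleton.
\end{proposition}

\begin{proof}
We use the notation of Theorem~\ref{t:criterion}. The function $h_1$ is the
function $h$ of Lemma~\ref{l:body}. For $i\geq2$, the $Y$-component of
$\bar a_i$ is zero, so $h_i(0,y)=0$ and $0\leq eh_i(v,y)\leq\frac12\|v\|^2$.
Hence $\Phi\asymp\Psi_r$. Under the flow of $\Psi_r$, the variable $v$
decays exponentially and $y$ follows the flow of $G_r+d_D^2$. Now combine
Theorem~\ref{t:criterion} with Proposition~\ref{p:family}.
\end{proof}

Every separable infinite-dimensional Hilbert space is isometric to
$\RR^d\times Y$, so it suffices to build the examples below in that space.

\subsection{Two functions with arbitrary step sizes}

\begin{theorem}\label{t:two}
Let $\HH$ be separable and infinite-dimensional.
\begin{enumerate}
\item For any maximal monotone $A_1,A_2$, the set of $\gamma\in\RPP^2$ for
which $J_{\gamma_1A_1}J_{\gamma_2A_2}$ is strongly convergent is an
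$F_{\sigma\delta}$ set. It is a $G_\delta$ set if each of these compositions
has exactly one fixed point.
\item Let $\Sigma\subseteq\RPP^2$ be an $F_{\sigma\delta}$ set. There are
$f_1,f_2\in\Gamma(\HH)$ such that, for every $\gamma\in\RPP^2$, the mapping
$\prox_{\gamma_1f_1}\prox_{\gamma_2f_2}$ has a fixed point, and it is
strongly convergent if and only if $\gamma\in\Sigma$. If $\Sigma$ is a
$G_\delta$ set, all these fixed points can be made unique.
\end{enumerate}
\end{theorem}

\begin{proof}
(i). Use Fact~\ref{f:basic} and Lemma~\ref{l:borel}.

(ii). Take $d=3$. On the open subset $\{r\in\sph\mid r_3>0\}$ of $\sph$,
consider the continuous map
\[
\pi(r):=(2/r_3-1)\,(r_1,r_2).
\]
Then $W:=\pi^{-1}(\Sigma)$ is an $F_{\sigma\delta}$ subset of $\sph$, and it
is a $G_\delta$ set if $\Sigma$ is. Let $C$ be given by \eqref{e:C}, and put
\[
f_1(s,y):=\iota_C(s,y)-s_1,\qquad f_2(s,y):=\iota_{\{2\}}(s_3)-s_2.
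\]
Fix $\gamma\in\RPP^2$. By \eqref{e:PC},
\[
\prox_{\gamma_1f_1}\prox_{\gamma_2f_2}(s,0)
=\big(P_\ball(s_1+\gamma_1,\,s_2+\gamma_2,\,2),\,0\big).
\]
Brouwer's theorem provides a fixed point $(r,0)$ with $r\in\ball$. The
argument of $P_\ball$ at this point has norm $\rho\geq2$. Hence $r\in\sph$
and
\[
\rho r=(r_1+\gamma_1,\,r_2+\gamma_2,\,2).
\]
This gives $r_3=2/\rho>0$ and $\pi(r)=\gamma$. With $b:=(1,0,0)$, we have
$\bar p_1=(r,0)$ and $\bar p_2=(\rho r-\gamma_1b,0)$. Thus
$\bar a_1=(\kappa r-b,0)$, where $\kappa=(\rho-1)/\gamma_1>0$. Since
$r\in W$ if and only if $\gamma\in\Sigma$, Proposition~\ref{p:lift}
completes the proof.
\end{proof}

\begin{corollary}[the scaling is forced]\label{c:scaling}
Let $\HH$ be separable and infinite-dimensional, let $\lambda\in\Delta_2$,
and set $\gamma^*:=(1/\lambda_2,1/\lambda_1)$. Each of the following
situations occurs for some $f_1,f_2\in\Gamma(\HH)$, with every mapping
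involved having exactly one fixed point.
\begin{enumerate}
\item $\lambda_1\prox_{f_1}+\lambda_2\prox_{f_2}$ is strongly convergent,
but no $\prox_{\gamma_1f_1}\prox_{\gamma_2f_2}$ with $\gamma\neq\gamma^*$
is.
\item $\lambda_1\prox_{f_1}+\lambda_2\prox_{f_2}$ is not strongly
convergent, but every $\prox_{\gamma_1f_1}\prox_{\gamma_2f_2}$ with
$\gamma\neq\gamma^*$ is.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:two}(ii) to the $G_\delta$ sets $\{\gamma^*\}$ and
$\RPP^2\setminus\{\gamma^*\}$. Then use Theorem~\ref{t:transfer}(ii) and
Fact~\ref{f:WB}.
\end{proof}

The mapping $\lambda_1\prox_{f_1}+\lambda_2\prox_{f_2}$ is the proximal
mapping of the proximal average of $f_1$ and $f_2$; see
\cite[Section~4]{WB}. We can now describe how norm convergence of its
iterates depends on the weights.

\begin{corollary}[proximal average]
Let $\HH$ be separable and infinite-dimensional. As $f_1,f_2$ range over
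$\Gamma(\HH)$, the sets
\[
\{\lambda\in\Delta_2\mid
\lambda_1\prox_{f_1}+\lambda_2\prox_{f_2}\text{ is strongly convergent}\}
\]
are exactly the $F_{\sigma\delta}$ subsets of $\Delta_2$. For instance,
strong convergence may hold precisely for the rational weights.
\end{corollary}

\begin{proof}
The map $\lambda\mapsto(1/\lambda_2,1/\lambda_1)$ is a homeomorphism from
$\Delta_2$ onto a closed subset of $\RPP^2$. Combine
Theorems~\ref{t:transfer}(ii) and~\ref{t:two}.
\end{proof}

\subsection{Three or more sets}

Let $m\geq3$ and $I:=\{2,\dots,m\}$. For nonempty closed convex sets
$C_1,\dots,C_m$, weights $\lambda\in\Delta_m$, and a permutation $\sigma$ of
$I$, write
\[
T_\lambda=\sum_i\lambda_iP_{C_i},\qquad
Q_\sigma:=P_{C_1}P_{C_{\sigma(2)}}\cdots P_{C_{\sigma(m)}}.
\]
The identity $(RQ)^{n+1}=R(QR)^nQ$ shows that a cyclic shift of the factors
does not affect strong convergence. The mappings $Q_\sigma$ therefore
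represent all $(m-1)!$ cyclic orders.

\begin{theorem}\label{t:three}
Let $\HH$ be separable and infinite-dimensional, and let $m\geq3$.
\begin{enumerate}
\item For any nonempty closed convex sets $C_1,\dots,C_m$, the set of
$\lambda\in\Delta_m$ for which $T_\lambda$ is strongly convergent is an
$F_{\sigma\delta}$ set. It is a $G_\delta$ set if each $T_\lambda$ has
exactly one fixed point.
\item Let $\Sigma\subseteq\Delta_m$ be an $F_{\sigma\delta}$ set and let
$\Theta$ be any set of permutations of $I$. There are a bounded closed
convex set $C_1$ and closed affine subspaces $C_2,\dots,C_m$ of finite
codimension such that all $T_\lambda$ and all $Q_\sigma$ have fixed points,
and
\begin{align*}
T_\lambda\text{ is strongly convergent}&\iff\lambda\in\Sigma,\\
Q_\sigma\text{ is strongly convergent}&\iff\sigma\in\Theta.
\end{align*}
If $\Sigma$ is a $G_\delta$ set, all these fixed points can be made unique.
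\end{enumerate}
\end{theorem}

\begin{proof}
(i). Use Fact~\ref{f:basic} and Lemma~\ref{l:borel}.

(ii). Take $d=(m-1)^2$, and index the coordinates of $\RR^d$ by $I\times I$.
For $i\in I$, let
\[
L_i:=\big\{s\in\RR^d\ \big|\ s_{ik}=2\text{ for }k\in I,\ \
s_{ki}=0\text{ for }k\in I\setminus\{i\}\big\},\qquad C_i:=L_i\times Y.
\]
The set $C_1$ will be given by \eqref{e:C} for a suitable $W$. Whatever $W$
is, \eqref{e:PC} shows that the $m$ projections act on $\RR^d\times\{0\}$ as
$P_\ball,P_{L_2},\dots,P_{L_m}$. We first find the anchors in this subspace.

\emph{Averages.}
Fix $\lambda\in\Delta_m$. The coercive function
$\lambda_1d_\ball^2+\sum_{i\in I}\lambda_id_{L_i}^2$ has a minimizer $z$,
and $(z,0)\in\Fix T_\lambda$. Write $z-P_\ball z=\beta z$, where
$\beta:=1-1/\max\{1,\|z\|\}$. The coordinate $(i,i)$ is constrained by
$L_i$ alone among the affine subspaces. For $i\neq k$, the coordinate
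$(i,k)$ is constrained by $L_i$ and $L_k$. The fixed point equation
therefore reads
\begin{equation}\label{e:z}
z_{ii}=\frac{2\lambda_i}{\lambda_1\beta+\lambda_i},\qquad
z_{ik}=\frac{2\lambda_i}{\lambda_1\beta+\lambda_i+\lambda_k}\quad(i\neq k).
\end{equation}
If $\beta$ were $0$, we would have both $z\in\ball$ and $z_{22}=2$. Thus
$\beta>0$ and $\|z\|>1$. With $r^\lambda:=z/\|z\|$, the first anchor is
\[
\bar p_1=(r^\lambda,0),\qquad\bar a_1=\big((\|z\|-1)r^\lambda,0\big).
\]

Next we recover $\lambda$ continuously from $r^\lambda$. By \eqref{e:z}, all
coordinates of $z$ lie in $(0,2)$, and
\begin{equation}\label{e:decode}
z_{32}=2\Big(1-\frac{z_{23}}{z_{22}}\Big),\qquad
\frac{\lambda_i}{\lambda_1}=\frac{\beta z_{ii}}{2-z_{ii}}\quad(i\in I).
\end{equation}
For $r\in\sph$ with positive coordinates, put
$\rho(r):=2(1-r_{23}/r_{22})/r_{32}$. Let $\Omega$ be the set of such $r$
for which $\rho(r)>1$ and $\rho(r)r_{ii}<2$ for all $i\in I$. This set is
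open in $\sph$. Define a continuous map $\pi\colon\Omega\to\Delta_m$ by
\[
\frac{\pi_i(r)}{\pi_1(r)}=\frac{(\rho(r)-1)\,r_{ii}}{2-\rho(r)r_{ii}}
\qquad(i\in I).
\]
The first identity in \eqref{e:decode} gives $\rho(r^\lambda)=\|z\|$, so
$r^\lambda\in\Omega$. The second gives $\pi(r^\lambda)=\lambda$.

\emph{Compositions.}
Each $P_{L_i}$ overwrites the coordinates that $L_i$ constrains and leaves
the others unchanged. Hence $P_{L_{\sigma(2)}}\cdots P_{L_{\sigma(m)}}$ is
constant on $\RR^d$. Its value $q^\sigma$ has $q^\sigma_{ii}=2$. For
$i\neq k$, it has $q^\sigma_{ik}=2$ if $P_{L_i}$ is applied after $P_{L_k}$,
and $q^\sigma_{ik}=0$ otherwise. Put $r^\sigma:=q^\sigma/\|q^\sigma\|$. Then
$(r^\sigma,0)\in\Fix Q_\sigma$, and the first anchor is
\[
\bar p_1=(r^\sigma,0),\qquad
\bar a_1=\big((\|q^\sigma\|-1)r^\sigma,0\big),
\qquad\text{where }\|q^\sigma\|>1.
\]
The zero pattern of $r^\sigma$ determines $\sigma$, so these points are
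distinct. Since $m\geq3$, each has a zero coordinate and thus lies outside
$\Omega$.

\emph{Choice of $W$.}
Let $W:=\pi^{-1}(\Sigma)\cup\{r^\sigma\mid\sigma\in\Theta\}$. This is an
$F_{\sigma\delta}$ subset of $\sph$, and it is a $G_\delta$ set if $\Sigma$
is. We have $r^\lambda\in W$ if and only if $\lambda\in\Sigma$, and
$r^\sigma\in W$ if and only if $\sigma\in\Theta$. It remains to apply
Proposition~\ref{p:lift} with $b=0$ and $f_i=\iota_{C_i}$.
\end{proof}

\begin{example}
Let $m=3$, let $\Sigma=\varnothing$, and let $\Theta$ contain both
permutations. We obtain three sets for which cyclic projections converge in
norm in every order and from every point, while no average with positive
weights is strongly convergent. The choice $\Sigma=\Delta_3$,
$\Theta=\varnothing$ gives the opposite behaviour. In both cases every least
squares solution and every cycle is unique. By Corollary~\ref{c:rigid},
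neither behaviour is possible for two sets, or for sets with a common point.
\end{example}

\subsection{A single starting point}

Theorem~\ref{t:transfer}(ii) concerns all starting points at once. Our last
example shows that it has no pointwise version.

\begin{example}
Let $V,K$ be as in Fact~\ref{f:hundal}, let $\lambda\in\Delta_2$, and put
$T:=\lambda_1P_V+\lambda_2P_K$. \emph{There is $z\in X$ such that
$P_VP_Kz=0$, while $(T^nz)_n$ does not converge in norm.}

To see this, let $\nu(x):=\lim_n\|T^nx\|$. The function $\nu$ is
$1$-Lipschitz, and $\nu\circ T=\nu$. Since $\Fix T=\{0\}$, the orbit of $x$
converges in norm exactly when $\nu(x)=0$. By Corollary~\ref{c:rigid},
$\nu(x_0)>0$ for some $x_0$. Lemma~\ref{l:energy} gives
$d_V(T^nx_0)\to0$, so $\nu$ is positive somewhere on $V$.

Let $K^\ominus$ be the polar cone of $K$. A vector of $V$ that is polar to
the convex cone $P_V(K^\ominus)$ lies in $V\cap K=\{0\}$. Hence
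$P_V(K^\ominus)$ is dense in $V$, and we can choose $z\in K^\ominus$ with
$\nu(\lambda_1P_Vz)>0$. Then $P_Kz=0$ and
$\nu(z)=\nu(Tz)=\nu(\lambda_1P_Vz)>0$.
\end{example}

\begin{remark}
The restrictions in Theorems~\ref{t:two}(i) and~\ref{t:three}(i) come only
from separability. Every subset $W$ of $\sph$ is the intersection of a
possibly uncountable family of open sets $W_j$. Use \eqref{e:phi2} for this
family, and let $Y$ have one copy of $X$ for each index. Every vector of $Y$
has countable support, so the proofs go through unchanged. Thus, in a
suitable Hilbert space, Theorems~\ref{t:two}(ii) and~\ref{t:three}(ii) hold
for an arbitrary set $\Sigma$, with unique fixed points.
\end{remark}

\end{document}
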